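# On Exact Vectorization in Set-valued Optimization and the Number of Objectives It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder, Gerlach, Quintana and Rocktäschel proved that a set-valued optimization problem has the same weakly minimal solutions as a multi-objective problem built from finitely many support function values, provided that the ordering cone is polyhedral and the images are polytopes $\{y\in\mathbb R^m\mid Ay\le b(x)\}$ with a fixed matrix $A$. We extend this theorem to a characterization and determine how many objectives are needed.

Let $m\ge2$, and let the images range over a family of compact, possibly nonconvex sets that is closed under translations and nonnegative scalings. For the lower-type and the upper-type less relation, all such problems can be vectorized exactly if and only if the above hypotheses hold up to order equivalence of the images. The same is true for the set less relation if the family contains a segment pointing into the interior of the cone. In these cases we identify the unique smallest set of objectives that works for the whole family, and we show that nonlinear functions of the images cannot reduce its size. For fixed $m\ge5$, matrices with $r\ge3m$ rows and cones with $q$ facets, the worst-case number of objectives is $\Theta(r^{m-1}q^2+r^{m+1-d}q^{d})$ with $d=\lfloor (m-1)/2\rfloor$. We also find the order for $m=2,3,4$.

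If the graph and the feasible set are polyhedral, the cone may be nonpolyhedral for the lower-type less relation, but in general not for the other two. For convex-valued problems with $k\ge4$ feasible points, we replace the known bound $k(k-1)$ by the sharp bound $\lfloor k^2/4\rfloor$.

**Keywords:** set-valued optimization, set approach, vectorization, multi-objective optimization, order dimension

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 52B05, 06A07

## 1 Introduction

The set approach to set-valued optimization ranks feasible points by comparing their image sets with respect to a convex cone $C\subseteq\mathbb R^m$, see [13]. The most common comparisons are the lower-type less, the upper-type less and the set less relation. Vectorization replaces such a problem by a multi-objective one. Jahn [11] did this for convex images, taking as objectives the minima and maxima of all linear functionals from the dual cone. Eichfelder and Rocktäschel [7] studied the approximation obtained by keeping finitely many of them. A second scheme, for the lower-type less relation, introduces points of the image set as additional variables [6]. An overview is given in [16].

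A natural question is when finitely many objectives reproduce the solution set without error. Eichfelder and Gerlach [4] found such reformulations for simple images, including boxes and balls, and raised the task of separating the problems that admit one from those that do not. The box case has recently been applied to robust learning [10]. For the scheme of [7], the most general result known to us is due to Eichfelder, Gerlach, Quintana and Rocktäschel [5, Theorem 3.21]: the weakly minimal solutions are reproduced exactly if $C$ is polyhedral and the images are polytopes $\{y\mid Ay\le b(x)\}$. That theorem does not address necessity and gives no number of objectives. The estimate that can be read off its proof, which uses Fourier–Motzkin elimination, is doubly exponential in $m$.

In this paper, we answer both questions at the level of families of image sets. For families of convex sets that are closed under translations, we give a necessary and sufficient condition and the exact number of objectives, for all three relations (Theorem 3.4). Our main result, Theorem 3.9, concerns families of arbitrary compact sets that are also closed under scalings and, for the set less relation, contain a suitable segment. For them, the hypotheses of [5, Theorem 3.21] are necessary up to order equivalence, even if arbitrary functions of the image set are admitted as objectives. Moreover, the objectives given by the facet normals are optimal among all such functions. Theorem 3.12 lists these objectives for the polytopes $\{y\mid Ay\le b\}$ and gives their worst-case number, up to a constant factor, in every fixed dimension.

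We also strengthen two related results of [5]. For problems with a polyhedral graph and a polyhedral feasible set, we remove the polyhedrality of $C$ for the lower-type less relation and show that it cannot be removed for the other two (Theorem 3.14). For convex-valued problems with at least four but finitely many feasible points, we obtain the best possible bound (Theorem 3.16).

Several ideas come from earlier work. The use of facet normals as directions is the mechanism of the proof in [5]. Our lower bound for nonlinear objectives rests on the standard examples of Dushnik and Miller [3]. Order dimension is known to be connected with the containment of homothetic simplices, see [8]. For vector-valued objectives and polyhedral cones, the least number of linear objectives was recently studied by Karzand [12]. The upper bound in Theorem 3.16 adapts an argument of Balandraud, Queyranne and Tardella [2].

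Section 2 fixes the notation and collects the basic facts. All results are stated and proved in Section 3, and Section 4 discusses their scope.

## 2 Preliminaries

We write $[p]:=\{1,\dots,p\}$, and we denote by $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{cone}$ the interior, the relative interior and the convex conical hull. The segment between $y$ and $z$ is $[y,z]$, and $A_i$ is the $i$-th row of a matrix $A$. Inequalities between vectors are understood componentwise.

**Assumption 1** *Let $m\ge2$, let $C\subseteq\mathbb R^m$ be a closed, convex, pointed and solid cone, let $\bar k\in\operatorname{int}(C)$, and let $\diamond\in\{l,u,s\}$.*

This assumption is in force throughout. The dual cone of $C$ is $C^\star$, and $D$ is the set of unit vectors in $C^\star$.

Let $S\ne\mathbb R^m$ be a closed convex set with nonempty interior. A unit vector $\ell$ is a *normal* of $S$ at $z\in S$ if $z$ minimizes $\ell^\top y$ over $S$. If $\ell$ is the only normal at $z$, we call $z$ a *regular point* and $\ell$ a *regular normal*.

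**Proposition 2.1** [17, Theorem 18.8] *The set $S$ is the intersection of the halfspaces $\{y\mid \ell^\top y\ge\ell^\top z\}$, where $z$ runs through the regular points of $S$ and $\ell$ is the normal at $z$.*

Hence $S$ is a polyhedron if and only if it has finitely many regular normals. These are then its inner facet normals.

From now on, $K$ and $K'$ are nonempty compact subsets of $\mathbb R^m$, and $\mathcal K$ is a nonempty family of such sets.

**Definition 2.2** *We write $K\preceq^lK'$ if $K'\subseteq K+C$, $K\preceq^uK'$ if $K\subseteq K'-C$, and $K\preceq^sK'$ if both inclusions hold. The relations $\prec^\diamond$ are defined in the same way with $\operatorname{int}(C)$ in place of $C$.*

These are the lower-type less, the upper-type less and the set less relation. Note that $K+\operatorname{int}(C)=\operatorname{int}(K+C)$, and that $K\prec^uK'$ is equivalent to $-K'\prec^l-K$.

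By a *problem* we mean
$$\min_{x\in\Omega}F(x)\quad\text{w.r.t. }\preceq^\diamond,\tag{$\mathcal{SP}^\diamond$}$$
where $n\in\mathbb N$, $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has nonempty compact values on $\Omega$. The problem has *values in* $\mathcal K$ if $F(x)\in\mathcal K$ for all $x\in\Omega$. A point $\bar x\in\Omega$ is *weakly minimal* if no $x\in\Omega$ satisfies $F(x)\prec^\diamond F(\bar x)$. For a multi-objective problem with objective $f$, the condition is that no $x\in\Omega$ satisfies $f(x)<f(\bar x)$. Both solution sets are denoted by $\operatorname{wargmin}$.

The *objectives with direction* $\ell\in D$ are
$$\varphi_\ell(K):=\min_{y\in K}\ell^\top y\qquad\text{and}\qquad\psi_\ell(K):=\max_{y\in K}\ell^\top y .$$
Let $O^l:=\{\varphi_\ell\mid\ell\in D\}$, $O^u:=\{\psi_\ell\mid\ell\in D\}$ and $O^s:=O^l\cup O^u$. For a nonempty finite set $H\subseteq O^\diamond$ we consider the multi-objective problem
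$$\min_{x\in\Omega}\big(h(F(x))\big)_{h\in H}.\tag{$\mathrm{MOP}_H$}$$
This is the problem $(\mathrm{MOP}_{\mathcal L,\mathcal U})$ of [5, 7], with $H=\{\varphi_\ell\mid\ell\in\mathcal L\}\cup\{\psi_\ell\mid\ell\in\mathcal U\}$.

The *witness set* of a pair $(K,K')$ is
$$W(K,K'):=\{h\in O^\diamond\mid h(K)\ge h(K')\}.$$
We call $K$ *$\diamond$-convex* if $K+C$ is convex in case $\diamond\in\{l,s\}$ and $K-C$ is convex in case $\diamond\in\{u,s\}$. A family is $\diamond$-convex if all its members are.

**Proposition 2.3** (cf. [7, 11]) *If $K\prec^\diamond K'$, then $W(K,K')=\emptyset$. For $\diamond$-convex sets the converse holds as well, and $K\preceq^\diamond K'$ is equivalent to $h(K)\le h(K')$ for all $h\in O^\diamond$.*

*Proof.* The first claim holds because every $\ell\in D$ is positive on $\operatorname{int}(C)$. If the closed set $K+C$ is convex, then by separation it equals $\{y\mid\ell^\top y\ge\varphi_\ell(K)\ \forall\ell\in D\}$, and its interior is described by the strict inequalities. This settles the case $\diamond=l$. The other cases follow by reflection. □

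**Definition 2.4** *The set $H$ is* exact *for $(\mathcal{SP}^\diamond)$ if $\operatorname{wargmin}(\mathcal{SP}^\diamond)=\operatorname{wargmin}(\mathrm{MOP}_H)$. The least cardinality of an exact set is $\nu(\mathcal{SP}^\diamond)\in\mathbb N\cup\{\infty\}$. If it is finite, the problem satisfies the weakly minimal finite dimensional vectorization property* (wFDVP).

This is the property introduced in [5, Definition 3.13]. By Proposition 2.3, we always have $\operatorname{wargmin}(\mathrm{MOP}_H)\subseteq\operatorname{wargmin}(\mathcal{SP}^\diamond)$. Therefore $H$ is exact if and only if
$$H\cap W(F(x),F(\bar x))\ne\emptyset\quad\text{for all }x\in\Omega\text{ and }\bar x\in\operatorname{wargmin}(\mathcal{SP}^\diamond).\tag{2.1}$$

## 3 Exact Vectorization

Our starting point is the following result.

**Theorem 3.1** [5, Theorem 3.21] *Let $C$ be polyhedral, and let $F(x)=\{y\mid Ay\le b(x)\}$ be a nonempty polytope for all $x\in\Omega$, where $A$ is a fixed matrix. Then $(\mathcal{SP}^\diamond)$ satisfies* (wFDVP).

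Since $b$ is arbitrary, this is a statement about all problems with values in a certain family. That family is closed under translations and nonnegative scalings. We first use only the former property, and then both.

### 3.1 Families Closed under Translations

The first lemma combines several pairs of sets into one problem.

**Lemma 3.2** *Let $\mathcal K$ be closed under translations, let $\emptyset\ne I\subseteq\mathbb N$, and let $K_i,K_i'\in\mathcal K$ with $K_i\not\prec^\diamond K_i'$ for all $i\in I$. Then there is a problem with values in $\mathcal K$ and $\Omega=\{2i-1,2i\mid i\in I\}\subseteq\mathbb R$ for which every exact set meets each $W(K_i,K_i')$.*

*Proof.* As $C$ is closed and pointed and $\mathbb R^m\setminus\{0\}$ is connected, there is $v\notin C\cup(-C)$. For every compact set $Y$, the set $tv+Y$ misses $C\cup(-C)$ when $t$ is large. We can thus choose numbers $t_i$ recursively such that, for $i\ne j$, no point of $t_iv+(K_i\cup K_i')$ differs from a point of $t_jv+(K_j\cup K_j')$ by an element of $C$.

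Put $F(2i-1):=t_iv+K_i$ and $F(2i):=t_iv+K_i'$. Then every point $2i$ is weakly minimal. A common translation does not change the witness set of a pair, so (2.1) gives the claim. □

We call a pair $(K,K')$ of members of $\mathcal K$ *critical* if $W(K,K')$ is nonempty and all its elements have the same direction $\ell$. The witness set is then $\{\varphi_\ell\}$, $\{\psi_\ell\}$ or $\{\varphi_\ell,\psi_\ell\}$. Let $N(\mathcal K)$ be the set of directions of critical pairs. It can be described through the sets
$$T(K,K'):=\{z\in\mathbb R^m\mid K\preceq^\diamond z+K'\}.$$

**Lemma 3.3** *Let $\mathcal K$ be $\diamond$-convex and closed under translations. Then $N(\mathcal K)$ is the set of all regular normals of the sets $T(K,K')$ with $K,K'\in\mathcal K$. If $N(\mathcal K)$ is finite, then every nonempty witness set of a pair in $\mathcal K$ contains the witness set of a critical pair.*

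*Proof.* Fix $K,K'\in\mathcal K$. Let $\delta(\ell)$ be the maximum of $h(K)-h(K')$ over the one or two objectives $h\in O^\diamond$ with direction $\ell$. The function $\delta$ is continuous on the compact set $D$, and Proposition 2.3 gives
$$T:=T(K,K')=\{z\mid\ell^\top z\ge\delta(\ell)\ \forall\ell\in D\}.$$
The interior of $T$ is described by the strict inequalities, and it contains all large multiples of $\bar k$.

Let $z$ be a regular point of $T$ with normal $\ell$. Since $z$ is a boundary point, $W(K,z+K')$ is nonempty. If $h$ belongs to this set and has direction $\ell'$, then
$$h(K)-h(K')=\delta(\ell')=(\ell')^\top z.\tag{3.1}$$
So $\ell'$ is a normal at $z$, that is, $\ell'=\ell$. Thus $(K,z+K')$ is critical and $\ell\in N(\mathcal K)$.

Conversely, let $(K,K')$ be critical with direction $\ell$. Then $\delta(\ell)\ge0>\delta(\ell')$ for all $\ell'\ne\ell$. The point $z:=(\delta(\ell)/\ell^\top\bar k)\,\bar k$ lies in $T$, and only the inequality for $\ell$ is active there. If $\ell^\top v>0$, then $z+\varepsilon v\in T$ for small $\varepsilon>0$. Indeed, $(\ell')^\top v>0$ for $\ell'$ near $\ell$, and the remaining inequalities have uniformly positive slack. Hence $\ell$ is the only normal at $z$.

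Finally, let $N(\mathcal K)$ be finite and $W(K,K')\ne\emptyset$. Then $T$ is a polyhedron and $0\notin\operatorname{int}(T)$. So $T$ has a regular point $z$ whose normal $\ell$ satisfies $\ell^\top z\ge0$. By (3.1), we obtain $W(K,z+K')\subseteq W(K,K')$. □

Let $N_2(\mathcal K)$ be the set of all $\ell$ for which both $\{\varphi_\ell\}$ and $\{\psi_\ell\}$ are witness sets of critical pairs. It is empty unless $\diamond=s$.

**Theorem 3.4** *Let $\mathcal K$ be $\diamond$-convex and closed under translations. Then all problems with values in $\mathcal K$ satisfy* (wFDVP) *if and only if the sets $T(K,K')$, $K,K'\in\mathcal K$, are polyhedra with finitely many facet normals altogether. In this case, one set of $|N(\mathcal K)|+|N_2(\mathcal K)|$ objectives is exact for all these problems, and some problem with values in $\mathcal K$ and a finite feasible set has no smaller exact set.*

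*Proof.* By Lemma 3.3 and Proposition 2.1, the stated condition means that $N(\mathcal K)$ is finite. If $N(\mathcal K)$ is infinite, we apply Lemma 3.2 to a sequence of critical pairs with distinct directions. This gives a problem without a finite exact set.

Let $N(\mathcal K)$ be finite. By Proposition 2.3, Lemma 3.3 and (2.1), a set $H$ that meets the witness sets of all critical pairs is exact for every problem with values in $\mathcal K$. There are only finitely many such witness sets, so Lemma 3.2 gives a problem with a finite feasible set whose exact sets must meet them all. To meet them all, two objectives are needed for each direction in $N_2(\mathcal K)$, and one for each other direction in $N(\mathcal K)$. □

The criterion covers images that are not polytopes.

**Example 3.5** Let $C$ be polyhedral, and let $M$ be a nonempty compact convex set.

(i) Adding $M$ to all sets changes no witness set. Hence Theorem 3.1 extends to $F(x)=M+\{y\mid Ay\le b(x)\}$.

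(ii) Let $\diamond=s$ and $\mathcal K=\{z+tM\mid z\in\mathbb R^m,\ t\ge0\}$. Proposition 2.3 gives
$$T(z+tM,\,z'+t'M)=\{y\mid y+z'-z+(t'-t)M\subseteq C\}.$$
This is a polyhedron whose facet normals are facet normals of $C$. So all problems with values in $\mathcal K$ satisfy (wFDVP). For balls, compare [4].

### 3.2 Families Closed under Homotheties

We now drop convexity and admit arbitrary objectives.

**Assumption 2** *In addition to Assumption 1, let $z+tK\in\mathcal K$ for all $K\in\mathcal K$, $z\in\mathbb R^m$ and $t\ge0$. If $\diamond=s$, let also $[0,\bar k]\in\mathcal K$.*

In particular, $\mathcal K$ contains all singletons.

**Definition 3.6** *A map $g\colon\mathcal K\to\mathbb R^p$ is a* vectorization *of $\mathcal K$ if every problem with values in $\mathcal K$ has the same weakly minimal solutions as $\min_{x\in\Omega}g(F(x))$.*

No linearity or continuity is required of $g$.

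Let $\mathcal K$ be $\diamond$-convex. We define $H(\mathcal K)\subseteq O^\diamond$ to consist of

- the objectives $\varphi_\ell$ for all regular normals $\ell$ of the sets $K+C$, $K\in\mathcal K$, if $\diamond\in\{l,s\}$, and
- the objectives $\psi_\ell$ for all regular normals $\ell$ of the sets $-K+C$, $K\in\mathcal K$, if $\diamond\in\{u,s\}$.

**Lemma 3.7** *If $\mathcal K$ is $\diamond$-convex and $H(\mathcal K)$ is finite, then $H(\mathcal K)$ is exact for all problems with values in $\mathcal K$.*

*Proof.* Let $\diamond\in\{l,s\}$ and $K,K'\in\mathcal K$. By Proposition 2.1, $\operatorname{int}(K+C)$ is described by the inequalities $\ell^\top y>\varphi_\ell(K)$ with $\varphi_\ell\in H(\mathcal K)$. So $K\prec^lK'$ is equivalent to $\varphi_\ell(K)<\varphi_\ell(K')$ for these objectives. By reflection, the analogous statement holds for $\prec^u$. □

The lower bounds come from the next lemma. Pairs $(K_i,K_i')$, $i\in[p]$, form a *standard example* if $K_i\prec^\diamond K_j'$ holds precisely for $i\ne j$.

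**Lemma 3.8** *Let Assumption 2 be fulfilled and $p\in\mathbb N$.*

*(i) If $\mathcal K$ is $\diamond$-convex and $h_1,\dots,h_p\in H(\mathcal K)$ are distinct, then $\mathcal K$ contains a standard example with $W(K_i,K_i')=\{h_i\}$ for all $i\in[p]$.*

*(ii) If $\mathcal K$ is not $\diamond$-convex, then $\mathcal K$ contains a standard example with $W(K_i,K_i')=\emptyset$ for all $i\in[p]$.*

*Proof.* We begin with $\diamond=l$. In this case all sets $K_i'$ will be singletons.

(i) Let $h_i=\varphi_{\ell^i}$ and $z^i:=-\ell^i$. For $j\ne i$ we have
$$(\ell^i)^\top(z^j-z^i)=1-(\ell^i)^\top\ell^j>0.\tag{3.2}$$
Fix $i$. Choose $K\in\mathcal K$ and a regular point $y^0$ of $K+C$ with normal $\ell^i$, and put $S:=K+C-y^0$. The sets $t\operatorname{int}(S)$ increase with $t>0$. Their union is open, convex and invariant under positive scaling, and its dual cone is $\mathbb R_+\ell^i$. So the union is the open halfspace $\{y\mid(\ell^i)^\top y>0\}$.

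By (3.2), for large $t$ the set $K_i:=z^i+t(K-y^0)$ satisfies $z^j\in\operatorname{int}(K_i+C)$ for all $j\ne i$. Moreover, $z^i$ is a regular point of $K_i+C$ with normal $\ell^i$. Hence the sets $K_i$ and $K_i':=\{z^i\}$ have the required properties.

(ii) Let $K\in\mathcal K$ with $K+C$ nonconvex. We use the scalarizing functional (cf. [9])
$$\chi(y):=\min_{a\in K}\max_{\ell\in D}\frac{\ell^\top(a-y)}{\ell^\top\bar k}.$$
It is continuous and satisfies $\chi(y+t\bar k)=\chi(y)-t$. Further, $K+C=\{\chi\le0\}$ and $K+\operatorname{int}(C)=\{\chi<0\}$.

There are $y^0,y^1\in K+C$ such that $\eta(t):=\chi(y^0+t(y^1-y^0))$ has a positive maximum on $[0,1]$. Let $\varepsilon>0$ be smaller than this maximum. Then $\eta(t)+\varepsilon t^2$ attains its maximum over $[0,1]$ at some $t_0\in(0,1)$. Put
$$z:=y^0+t_0(y^1-y^0)+\eta(t_0)\bar k,\qquad v:=y^1-y^0-2\varepsilon t_0\bar k.$$
Then $\chi(z)=0$, and for small $|\sigma|$ we have
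$$\chi(z+\sigma v)=\eta(t_0+\sigma)-\eta(t_0)+2\varepsilon t_0\sigma\le-\varepsilon\sigma^2.$$
Thus, for small $|\sigma|$, the point $z+\sigma v$ lies in $K+\operatorname{int}(C)$ if and only if $\sigma\ne0$.

For small $\sigma>0$, the sets $K_i:=i\sigma v-z+K$ and $K_i':=\{i\sigma v\}$ therefore form a standard example. As $z$ is the midpoint of two points of $K+\operatorname{int}(C)$, we have $\ell^\top z>\varphi_\ell(K)$ for all $\ell\in D$. So $W(K_i,K_i')=\emptyset$.

For $\diamond=u$, apply these constructions to $\{-K\mid K\in\mathcal K\}$ and replace each pair $(K,K')$ by $(-K',-K)$. Now the first member of each pair is a singleton.

Let finally $\diamond=s$. Take a standard example $(K_i,\{z^i\})$, $i\in I$, for $\prec^l$ and a standard example $(\{z^j\},K_j')$, $j\in J$, for $\prec^u$, where $[p]$ is the disjoint union of $I$ and $J$. In (i), the index sets correspond to the objectives in $O^l$ and $O^u$, respectively. In (ii), one of them is empty.

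Translate all pairs indexed by $J$ by the same large multiple of $\bar k$, so that $K_i\prec^sK_j'$ for all $i\in I$ and $j\in J$. Then replace the singletons by the segments
$$K_i':=z^i+[0,t\bar k]\quad(i\in I),\qquad K_j:=z^j+[-t\bar k,0]\quad(j\in J).$$
Among the pairs indexed by $I$, this changes neither $\prec^l$ nor the values of the objectives in $O^l$. For large $t$, we have $K_i\prec^uK_{i'}'$ for all $i,i'\in I$, so no witness from $O^u$ occurs. The symmetric statements hold for $J$.

For large $t$, we also have $z^i-z^j+t\bar k\in\operatorname{int}(C)$, and hence $K_j\prec^sK_i'$, for all $i\in I$ and $j\in J$. So the pairs form a standard example for $\prec^s$ with the required witness sets. □

We can now prove the main result.

**Theorem 3.9** *Let Assumption 2 be fulfilled. Then the following statements are equivalent:*

*(i) Every problem with values in $\mathcal K$ satisfies* (wFDVP).

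*(ii) There is a vectorization $g\colon\mathcal K\to\mathbb R^p$ for some $p\in\mathbb N$.*

*(iii) The family $\mathcal K$ is $\diamond$-convex and $H(\mathcal K)$ is finite.*

*(iv) The cone $C$ is polyhedral, and there is a matrix $A$ such that for every $K\in\mathcal K$ some polytope $P=\{y\mid Ay\le b\}$ satisfies $K\preceq^\diamond P\preceq^\diamond K$.*

*If they hold, then $H(\mathcal K)$ is exact for all problems with values in $\mathcal K$, and every vectorization of $\mathcal K$ has at least $|H(\mathcal K)|$ components. Moreover, there is a problem with values in $\mathcal K$ and a finite feasible set for which a set $H$ is exact if and only if $H\supseteq H(\mathcal K)$.*

*Proof.* By Lemma 3.7, (iii) implies (i), (ii) and the exactness of $H(\mathcal K)$.

Assume (i). If $\mathcal K$ were not $\diamond$-convex, Lemma 3.8 (ii) with $p=1$ and Lemma 3.2 would give a problem without an exact set. By Lemma 3.8 (i), every $h\in H(\mathcal K)$ is the only witness of some pair. Hence, for each nonempty countable subset of $H(\mathcal K)$, Lemma 3.2 gives a problem whose exact sets contain that subset. This proves (iii). Taking the subset to be $H(\mathcal K)$ proves the last assertion, since supersets of exact sets are exact by (2.1).

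Assume (ii). Problems with two feasible points show that $K\prec^\diamond K'$ is equivalent to $g(K)<g(K')$. Given a standard example in $\mathcal K$, choose for each of its indices $i$ a component $c(i)$ with $g_{c(i)}(K_i)\ge g_{c(i)}(K_i')$. If $c(i)=c(j)=c$ for some $i\ne j$, then
$$g_c(K_i)\ge g_c(K_i')>g_c(K_j)\ge g_c(K_j')>g_c(K_i),$$
which is impossible. So a standard example has at most $p$ pairs. By Lemma 3.8, $\mathcal K$ is $\diamond$-convex and $|H(\mathcal K)|\le p$.

Assume (iii). Since $\{0\}\in\mathcal K$, the cone $C$ has finitely many regular normals and is polyhedral. Let $A$ have the rows $-\ell^\top$ for $\varphi_\ell\in H(\mathcal K)$, the rows $\ell^\top$ for $\psi_\ell\in H(\mathcal K)$, and the coordinate vectors with both signs. For $K\in\mathcal K$ put $b_i:=\max_{y\in K}A_iy$. Then $P=\{y\mid Ay\le b\}$ is a polytope containing $K$. By Proposition 2.1, we have $P\subseteq K+C$ if $\diamond\in\{l,s\}$, and $P\subseteq K-C$ if $\diamond\in\{u,s\}$. This gives (iv).

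Assume (iv). Then $K+C=P+C$ if $\diamond\in\{l,s\}$, and $K-C=P-C$ if $\diamond\in\{u,s\}$. These sets are polyhedra. Their facet normals lie in a finite set that depends only on $A$ and $C$, by [5, Lemma 3.20] or by Lemma 3.10 below. So (iii) holds. □

For $\diamond=s$, the segment cannot be omitted from Assumption 2. If $C$ is polyhedral, the family of all closed balls, including singletons, satisfies (i) by Example 3.5 (ii), but it violates (iv).

### 3.3 The Number of Objectives for Polytope-valued Maps

We return to the setting of Theorem 3.1.

**Assumption 3** *In addition to Assumption 1, let $C$ be polyhedral with $q$ facets, and let $A\in\mathbb R^{r\times m}$ satisfy $\{y\mid Ay\le0\}=\{0\}$.*

Let $\mathcal P(A)$ be the family of all nonempty sets $\{y\mid Ay\le b\}$ with $b\in\mathbb R^r$. It is closed under translations and nonnegative scalings, and reflecting its members gives $\mathcal P(-A)$. We write $a^i:=-A_i^\top$ and $a^I:=(a^i)_{i\in I}$, and we define
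$$R(A):=\{\ell\in D\mid \operatorname{cone}(a^I)\cap G=\mathbb R_+\ell\ \text{ for some }I\subseteq[r]\text{ and some face }G\text{ of }C^\star\}.$$
The bound in the next lemma is the usual count of minimal linear dependencies.

**Lemma 3.10** *Let Assumption 3 be fulfilled. Then $R(A)$ is the set of regular normals of the sets $P+C$ with $P\in\mathcal P(A)$. For every $\ell\in R(A)$ there are a linearly independent family $a^I$ and a face $G\ni\ell$ of $C^\star$ with*
$$\operatorname{span}(a^I)\cap\operatorname{span}(G)=\mathbb R\ell.\tag{3.3}$$
*Moreover, $|R(A)|\le\binom{r+q}{m+1}$.*

*Proof.* Let $y\in P=\{y'\mid Ay'\le b\}$ and $c\in C$. The normals of $P+C$ at $y+c$ are the unit vectors in
$$\operatorname{cone}\{a^i\mid A_iy=b_i\}\cap\{w\in C^\star\mid w^\top c=0\}.$$
The second set is a face of $C^\star$, so every regular normal belongs to $R(A)$. Conversely, let $I$ and $G$ be given. Take $y=0$, put $b_i=0$ for $i\in I$ and $b_i=1$ otherwise, and let $c\in C$ expose $G$. Then the displayed set is $\operatorname{cone}(a^I)\cap G$.

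Now let $\operatorname{cone}(a^I)\cap G=\mathbb R_+\ell$. By shrinking $I$ and $G$, we may assume that $a^I$ is linearly independent, that $\ell$ is a combination of $a^I$ with positive coefficients, and that $\ell\in\operatorname{ri}(G)$. If $w$ lies in both spans, then $\ell+\varepsilon w$ lies in both cones for small $\varepsilon>0$. Thus $w\in\mathbb R\ell$, and (3.3) follows.

Fix generators $c^1,\dots,c^q$ of the extreme rays of $C^\star$, and choose among them a basis $c^J$ of $\operatorname{span}(G)$. By (3.3), the family $(a^I,c^J)$ has exactly one linear dependency up to scaling. Extend it to a subfamily of $(a^1,\dots,a^r,c^1,\dots,c^q)$ with $m+1$ members and rank $m$. The dependency remains unique, and its terms in the vectors $a^i$ add up to a nonzero multiple of $\ell$. As $C^\star$ is pointed, the subfamily determines $\ell$. □

For the lower bounds, we say that a linear subspace $V$ of dimension $m+1-j$ *crosses* a $j$-dimensional face $G$ of $C^\star$ if $V\cap\operatorname{span}(G)$ is a line that meets $\operatorname{ri}(G)$.

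**Lemma 3.11** *Let $C$ be polyhedral, $2\le j\le m$ and $r\ge3m$. Suppose that a subspace $V$ of dimension $e:=m+1-j$ crosses $\tau\ge1$ faces of $C^\star$ of dimension $j$. Then there is a matrix $A$ with at most $r$ rows such that $\{y\mid Ay\le0\}=\{0\}$, $[0,\bar k]\in\mathcal P(A)$ and $|R(A)|\ge\tau\,(r/(6m))^e$.*

*Proof.* The cone $V\cap C^\star$ is closed and pointed. So $V$ has a basis $v^1,\dots,v^e$ in which all nonzero points of this cone have positive coordinates.

Let $G$ be a crossed face. Then $V+\operatorname{span}(G)=\mathbb R^m$. Hence, for $w=(w^1,\dots,w^e)$ near $(v^1,\dots,v^e)$, the linear map $(\lambda,y)\mapsto\sum_i\lambda_iw^i-y$ on $\mathbb R^e\times\operatorname{span}(G)$ is onto, and its kernel is a line that depends continuously on $w$. Therefore $\operatorname{cone}(w)\cap G$ is a ray, generated by a unit vector
$$\ell(w,G)=\sum_{i}\lambda_iw^i\in\operatorname{ri}(G)\quad\text{with all }\lambda_i>0,$$
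and this vector depends continuously on $w$.

Put $\sigma:=\lfloor(r-2m)/m\rfloor\ge r/(6m)$. Choose a cluster of $\sigma$ vectors near each $v^i$, and use the negatives of these vectors as rows of $A$. Every selection $w$ of one vector per cluster and every crossed face $G$ give an element $\ell(w,G)$ of $R(A)$.

Different faces give different elements, because their relative interiors are disjoint. For one face $G$ and two different selections $w$ and $w'$, the equation $\ell(w,G)=\ell(w',G)$ is a closed condition on the $e\sigma$ chosen vectors, and it holds on no open set. To see this, take a vector $w^i$ that is used in $w$ but not in $w'$. Move it by a small $y\in\operatorname{span}(G)$ that is not parallel to $\ell(w,G)$, which is possible as $j\ge2$. This turns $\ell(w,G)$ into the direction of $\ell(w,G)+\lambda_iy$ and leaves $\ell(w',G)$ unchanged. A generic choice thus gives $\tau\sigma^e$ distinct elements.

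Finally, extend $\bar k$ to a basis of $\mathbb R^m$, and append the vectors of the dual basis, with both signs, as $2m$ further rows. This can only enlarge $R(A)$. It ensures that $\{y\mid Ay\le0\}=\{0\}$, and the choice $b_i:=\max_{y\in[0,\bar k]}A_iy$ shows that $[0,\bar k]\in\mathcal P(A)$. □

With $d:=\lfloor(m-1)/2\rfloor$, we define
$$\beta_m(r,q):=\begin{cases}r&\text{if }m=2,\\ r^2+q&\text{if }m=3,\\ r^3q&\text{if }m=4,\\ r^{m-1}q^2+r^{m+1-d}q^d&\text{if }m\ge5.\end{cases}$$

**Theorem 3.12** *Let Assumption 3 be fulfilled. Put $\mathcal L:=R(A)$ if $\diamond\in\{l,s\}$ and $\mathcal U:=R(-A)$ if $\diamond\in\{u,s\}$, and let these sets be empty otherwise.*

*(i) The set $\{\varphi_\ell\mid\ell\in\mathcal L\}\cup\{\psi_\ell\mid\ell\in\mathcal U\}$ is exact for all problems with values in $\mathcal P(A)$, and $|\mathcal L|,|\mathcal U|\le\binom{r+q}{m+1}$.*

*(ii) Let $\diamond\in\{l,u\}$ or $[0,\bar k]\in\mathcal P(A)$. Then every vectorization of $\mathcal P(A)$ has at least $|\mathcal L|+|\mathcal U|$ components, and some problem with values in $\mathcal P(A)$ has $\nu(\mathcal{SP}^\diamond)=|\mathcal L|+|\mathcal U|$.*

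*(iii) Let $r\ge3m$ and $q\ge m$. The maximum of $\nu(\mathcal{SP}^\diamond)$ over all problems as in Theorem 3.1, in which the matrix has at most $r$ rows and the cone has at most $q$ facets, is $\Theta(\beta_m(r,q))$. The constants depend only on $m$.*

*Proof.* By Lemma 3.10, the set in (i) is $H(\mathcal P(A))$. So (i) and (ii) follow from Lemma 3.7, Lemma 3.10 and Theorem 3.9.

For the upper bound in (iii), we count the pairs $(I,G)$ in (3.3). Each of them determines $\ell$, and $j:=\dim(G)$ satisfies $|I|\le m+1-j$. The faces with $j=1$ account for at most $q$ directions. The cone $C^\star$ has at most $q^j$ faces of dimension $j$. It also has $O(q^d)$ faces in total, since by the upper bound theorem [15] an $(m-1)$-polytope with $q$ vertices has $O(q^{\lfloor(m-1)/2\rfloor})$ faces. Hence
$$|R(\pm A)|=O\Big(q+\sum_{j=2}^mr^{m+1-j}q^{\min\{j,d\}}\Big).$$
For $m=2$, where $C$ has two facets, and for $m=4$, this is $O(\beta_m(r,q))$. For $m\ge5$, the terms with $j>d$ are dominated by the term with $j=d$. The terms with $2\le j\le d$ form a geometric progression, so each is dominated by the first or the last one. This again gives $O(\beta_m(r,q))$.

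For $m=3$ and $j\ge2$, we have $|I|\le2$. The ray $\mathbb R_+\ell=G\cap\operatorname{span}(a^I)$ is a face of the cone $C^\star\cap\operatorname{span}(a^I)$, which has dimension at most two. So each $I$ gives at most two directions, and $|R(\pm A)|=O(q+r^2)$.

For the lower bound, by (ii) it suffices to find $C$ and $A$ with $[0,\bar k]\in\mathcal P(A)$ and $|R(A)|$ at least a constant multiple of $\beta_m(r,q)$. For $\diamond=u$ we then use $-A$. We specify $C$ through $C^\star$ and apply Lemma 3.11.

For $m=2$, take $j=2$ and a line $V$ through an interior point of $C^\star$. For $m=3$, take a cone with $q$ facets, $j=2$, and a plane that crosses one two-dimensional face of $C^\star$. This gives at least a constant multiple of $r^2$ directions. In addition, $R(A)$ contains the $q$ facet normals of $C=\{0\}+C$.

For $m=4$, let $C^\star$ be the cone over a pyramid whose base has $q-1$ vertices. A hyperplane that strictly separates the generator at the apex from the other generators crosses $q-1$ two-dimensional faces. This gives the order $r^3q$.

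For $m\ge5$, let $j\in\{2,d\}$ and $\mu(t):=(1,t,\dots,t^{m-1})^\top$. Choose a subspace $V$ of dimension $m+1-j$ with
$$V\cap\operatorname{span}\{\mu(1),\dots,\mu(j)\}=\mathbb R\,(\mu(1)+\dots+\mu(j)).$$
Let $C^\star$ be generated by $\mu(t)$ for $q$ distinct numbers $t$, with at least $\lfloor q/j\rfloor$ of them close to each of $1,\dots,j$. This cone is pointed and solid. As for cyclic polytopes, any $j$ generators $\mu(t_1),\dots,\mu(t_j)$ span a face. It is exposed by the coefficient vector of the polynomial $\prod_i(t-t_i)^2$, whose degree is $2j\le m-1$.

If each $t_i$ is close enough to $i$, then $V$ crosses this face, by the continuity argument in the proof of Lemma 3.11. So $\tau\ge\lfloor q/j\rfloor^j$, and we obtain the order $r^{m+1-j}q^j$. The better of the two choices of $j$ gives the claim. □

Every admissible cone with $m$ facets is linearly equivalent to $\mathbb R^m_+$. So for the componentwise order the worst case is $\Theta(r^{m-1})$, for each fixed $m\ge2$.

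The problem in Theorem 3.12 (ii) has a discrete feasible set. For $\diamond\in\{l,u\}$, the same number of objectives is needed even if $b$ is linear and $\Omega$ is a polytope.

**Proposition 3.13** *Let Assumption 3 be fulfilled, $\diamond\in\{l,u\}$ and $F(x):=\{y\mid Ay\le x\}$. Then there is a polytope $\Omega\subseteq\mathbb R^r$ for which $\nu(\mathcal{SP}^\diamond)=|H(\mathcal P(A))|$.*

*Proof.* Let $\ell^1,\dots,\ell^p$ be the directions of the objectives in $H(\mathcal P(A))$, and let $z^i:=-\ell^i$. Choose $b^i$ such that $z^i$ is a regular point of $F(b^i)+C$ with normal $\ell^i$ if $\diamond=l$, and a regular point of $F(b^i)-C$ with normal $-\ell^i$ if $\diamond=u$. For small $\varepsilon>0$ put
$$x^i:=Az^i+\varepsilon(b^i-Az^i),\qquad\Omega:=\operatorname{conv}\{Az^i,x^i\mid i\in[p]\}.$$
Then $F(Az^i)=\{z^i\}$ and $F(x^i)=z^i+\varepsilon(F(b^i)-z^i)$.

Let $\diamond=l$. By linear programming duality, there is $\lambda^i\ge0$ with $A^\top\lambda^i=-\ell^i$ and $-(\lambda^i)^\top b^i=-1$. The linear function $x\mapsto-(\lambda^i)^\top x$ is a lower bound for $\varphi_{\ell^i}(F(x))$. It equals $-1$ at $Az^i$ and $x^i$. By (3.2), it exceeds $-1$ at the other generators of $\Omega$ if $\varepsilon$ is small. So $Az^i$ minimizes $\varphi_{\ell^i}\circ F$ over $\Omega$ and is weakly minimal. Moreover, $W(F(x^i),F(Az^i))=\{\varphi_{\ell^i}\}$.

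Let $\diamond=u$. The function $\psi_{\ell^i}\circ F$ is concave on $\Omega$. It equals $-1$ at $Az^i$ and $x^i$, and for small $\varepsilon$ it exceeds $-1$ at the other generators. So $x^i$ is weakly minimal, and $W(F(Az^i),F(x^i))=\{\psi_{\ell^i}\}$.

In both cases, (2.1) shows that all $p$ objectives are needed. They suffice by Theorem 3.12 (i). □

### 3.4 Polyhedral Graphs and Finite Feasible Sets

By [5, Corollary 3.22], (wFDVP) holds if both the graph of $F$ and the cone $C$ are polyhedral. For a polyhedral feasible set, we now decide whether the assumption on $C$ is needed. The proof of (i) combines the lifting from [6, Theorem 4.7] with the finiteness argument for faces that goes back to [1].

**Theorem 3.14** *Consider problems in which $\Omega$ and the graph of $F$ are polyhedra.*

*(i) If $\diamond=l$, then all these problems satisfy* (wFDVP), *whether or not $C$ is polyhedral.*

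*(ii) If $\diamond\in\{u,s\}$, then all these problems satisfy* (wFDVP) *if and only if $C$ is polyhedral.*

*Proof.* (i) The polytopes $F(x)$ are described by a common matrix. So there is $p\in\mathbb N$ such that each has at most $p$ vertices. Consider the polyhedron
$$Q:=\{(x,y^1,\dots,y^p)\mid x\in\Omega,\ y^1,\dots,y^p\in F(x)\}.$$
For $w=(w^1,\dots,w^p)\in(C^\star)^p\setminus\{0\}$, the minimizers of $\sum_i(w^i)^\top y^i$ over $Q$ form a face of $Q$. Only finitely many nonempty faces $E$ arise in this way, and for each of them we fix one such vector $w_E$. Let $H\subseteq O^l$ be nonempty and finite, and let it contain $\varphi_\ell$ for the normalization $\ell$ of every nonzero block of every $w_E$.

Let $\bar x$ be weakly minimal, and let $\bar y^1,\dots,\bar y^p$ list the vertices of $F(\bar x)$, with repetitions if necessary. No point $(x,y^1,\dots,y^p)\in Q$ satisfies $\bar y^i-y^i\in\operatorname{int}(C)$ for all $i$, since convexity would then give $F(\bar x)\subseteq F(x)+\operatorname{int}(C)$. By separation, $(\bar x,\bar y^1,\dots,\bar y^p)$ lies in one of the faces $E$.

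Suppose that some $x\in\Omega$ satisfies $h(F(x))<h(F(\bar x))$ for all $h\in H$. Choose $y^i\in F(x)$ minimizing $(w_E^i)^\top y$. Then $\sum_i(w_E^i)^\top y^i<\sum_i(w_E^i)^\top\bar y^i$, which contradicts the choice of $w_E$. Hence $H$ is exact.

(ii) If $C$ is polyhedral, Theorem 3.1 applies. For the converse, fix $w\in\operatorname{int}(C^\star)$. Let $Y$ be a polytope in the hyperplane $\{y\mid w^\top y=1\}$ that contains the compact set $\{y\in C\mid w^\top y=1\}$. Choose $\alpha>0$ with $Y+\alpha\bar k\subseteq C$ and $\alpha\,w^\top\bar k\ge1$. On $\Omega:=\operatorname{conv}(\{0\}\cup Y)$ define
$$\rho(x):=\alpha\min\{w^\top x,\,1-w^\top x\},\qquad F(x):=[x,\,x+\rho(x)\bar k],$$
and let $F$ be empty elsewhere. The graph of $F$ is a polytope.

Let $\bar x$ be a boundary point of $C$ with $w^\top\bar x=1$. Then $F(\bar x)=\{\bar x\}$, and we claim that $\bar x$ is weakly minimal. Otherwise there is $x=tz$ with $z\in Y$ and $t\in[0,1]$ such that $y:=x+\rho(x)\bar k$ satisfies $\bar x-y\in\operatorname{int}(C)$. If $t\le1/2$, then $y=t(z+\alpha\bar k)\in C$, and so $\bar x\in\operatorname{int}(C)$. If $t\ge1/2$, then $w^\top y=t+\alpha(1-t)w^\top\bar k\ge1=w^\top\bar x$. Both cases are impossible.

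Now let $H$ be exact. Since $F(0)=\{0\}$, condition (2.1) shows that for each such $\bar x$ some direction $\ell$ occurring in $H$ satisfies $\ell^\top\bar x\le0$. This $\ell$ is a normal of $C$ at $\bar x$. The origin is not a regular point of $C$, so every regular normal of $C$ occurs in $H$. Thus $C$ is polyhedral. □

In (i), a convex graph is not sufficient, for any cone.

**Example 3.15** Let $\Omega$ be the closed unit ball of $\mathbb R^m$ and $F(x):=\{y\mid\|y-x\|\le2-\|x\|^2/2\}$. The graph of $F$ is convex, and $\varphi_\ell(F(x))=\frac12\|x+\ell\|^2-\frac52$ on $\Omega$. So $-\ell$ is weakly minimal for $(\mathcal{SP}^l)$ for every $\ell\in D$. If $\varphi_\ell\notin H$, then for small $\varepsilon>0$ the point $-(1-\varepsilon)\ell$ is strictly better than $-\ell$ in all objectives of $H$. As $D$ is infinite, (wFDVP) fails.

Finally, for convex-valued problems with $k\ge2$ feasible points, [5, Theorem 3.16] gives $\nu(\mathcal{SP}^\diamond)\le k(k-1)$. The upper bound below adapts the argument used in [2] for sets of permutations.

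**Theorem 3.16** *Let $k\ge4$. Every convex-valued problem with $|\Omega|=k$ satisfies $\nu(\mathcal{SP}^\diamond)\le\lfloor k^2/4\rfloor$. For every $C$ and $\diamond$ as in Assumption 1, equality holds for some polytope-valued problem.*

*Proof.* By Proposition 2.3 and (2.1), an exact set exists. Let $H$ be an exact set that is minimal with respect to inclusion. We may assume that $|H|\ge4$.

For each $h\in H$ there are distinct points $x,\bar x\in\Omega$ with $H\cap W(F(x),F(\bar x))=\{h\}$. We draw one such arc $x\to\bar x$ for each $h$. Along this arc, $h$ does not increase strictly, but all other objectives in $H$ do. In particular, the arcs are distinct.

There is no directed cycle of length two or three, since an objective belonging to none of its arcs would increase strictly all around it. There are also no three arcs $x\to x'$, $x'\to x''$ and $x\to x''$, since the objective of the last one would increase strictly along the first two. So the underlying graph is simple and triangle-free. By Mantel's theorem [14], such a graph on $k$ vertices has at most $\lfloor k^2/4\rfloor$ edges.

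For sharpness, choose distinct directions $\ell^{ij}\in D$ for $i\in[\lfloor k/2\rfloor]$ and $j\in[\lceil k/2\rceil]$, and put
$$K_i:=\{y\in[-2,2]^m\mid(\ell^{ij})^\top y\ge-1\ \forall j\},\qquad K_j':=\operatorname{conv}\{-\ell^{ij}\mid i\in[\lfloor k/2\rfloor]\}.$$
For all $\ell\in D$ we have
$$\varphi_\ell(K_i)\le-1\le\varphi_\ell(K_j').$$
The first inequality is an equality precisely if $\ell=\ell^{ij'}$ for some $j'$, because otherwise $-\ell\in\operatorname{int}(K_i)$. The second is an equality precisely if $\ell=\ell^{i'j}$ for some $i'$.

For $\diamond=l$, take these $k$ sets as the images. Then $W(K_i,K_j')=\{\varphi_{\ell^{ij}}\}$ and $\varphi_{\ell^{1j}}\in W(K_{j'}',K_j')$ for all $i,j,j'$. So the points with images $K_j'$ are weakly minimal, and by (2.1) all $\lfloor k^2/4\rfloor$ objectives $\varphi_{\ell^{ij}}$ are needed.

For $\diamond=s$, replace each $K_j'$ by $K_j'+[0,t\bar k]$. This keeps the values of all $\varphi_\ell$ and, for large $t$, gives $K_i\prec^uK_j'$. So the same argument applies.

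For $\diamond=u$, take the images $-K_i$ and $-K_j'$. Then $W(-K_j',-K_i)=\{\psi_{\ell^{ij}}\}$ and $\psi_{\ell^{i1}}\in W(-K_{i'},-K_i)$. So the points with images $-K_i$ are weakly minimal, and all objectives $\psi_{\ell^{ij}}$ are needed. □

## 4 Conclusions

For families of images that satisfy Assumption 2, a polyhedral cone and finitely many facet normals are necessary as well as sufficient for exact vectorization. The support function values at these normals use the least possible number of objectives among all functions of the image set. For polytopes with a fixed matrix, we have described these objectives explicitly and determined their worst-case number up to a factor that depends only on the dimension.

The necessity statements concern whole families. A single problem may satisfy (wFDVP) without these conditions, as Theorems 3.14 and 3.16 show. The lower bounds also do not apply to schemes with additional variables, and this distinction matters. By Theorem 3.9, the family of all simplices has no vectorization, whereas the scheme of [6] is exact on it for the lower-type less relation [6, Theorem 4.7]. For the set less relation and $\diamond$-convex families closed under translations, Theorem 3.4 gives the exact number of support function objectives without the segment in Assumption 2. We leave open whether nonlinear objectives can do better in that case.
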